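# Sharp Worst-Case Bounds for Itemset Kernel Feature Maps on the $L^1$ Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The random kernel (RK) map of Atarashi, Maji, and Oyama approximates any itemset kernel within $\varepsilon$, uniformly on the $L^1$ ball of radius $R$ in $\mathbb R^d$. Their guarantee uses $d e^{4R}/\varepsilon^2$ features times a logarithmic term. For $R\ge1$, $\varepsilon\le1$, and failure probability $\delta$, we prove that

$$O\Big(e^{\beta R}\varepsilon^{-2}\big(R\log(e+d/R)+\log(2/\delta)\big)\Big),\qquad \beta\approx2.083,$$

features suffice. For the all-subsets kernel, this is optimal for the RK map up to an absolute constant when $d\ge4R$ and $\varepsilon,\delta$ are below absolute constants. For large $d$, no choice of real sampling vectors and weights lowers the exponent $\beta$. We then replace the random signs by structured orthogonal matrices. The resulting unbiased map has exponent $\gamma\approx1.609$, at the price of factors polynomial in $R$, $\log d$, and $\log(1/\delta)$. For the ANOVA and all-subsets kernels, it runs in time loglinear in the number of features. Finally, we show that for large $d$ no feature map for the all-subsets kernel has an exponent below $\gamma$.

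## 1 Introduction

Random feature maps turn a kernel machine into a linear model. One draws a map $Z:\mathbb R^d\to\mathbb R^D$ with $\langle Z(x),Z(y)\rangle\approx K(x,y)$ and trains on the mapped data (Rahimi and Recht 2008). The cost of training and prediction grows with $D$, so the basic question is how small $D$ can be.

Atarashi, Maji, and Oyama (2019) studied this question for the itemset kernel, which models a prescribed family of feature combinations. Their main guarantee, Lemma 2 of that paper, concerns their random kernel (RK) map. It gives error at most $\varepsilon$ on the whole $L^1$ ball of radius $R$, with probability $1-\delta$, using

$$D=O\left(\frac{d\,e^{4R}}{\varepsilon^2}\log\frac{R\sqrt d\,e^{2R}}{\varepsilon\delta}\right) \tag{1}$$

features. Itemset kernels are often applied to sparse binary data, where $d$ is large and $R$ is the number of active features. Both $d$ and $e^{4R}\approx54.6^R$ are then serious costs.

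**Our contributions.** We show that the problem is governed by two constants:

$$\beta=\max_{t>0}\frac{\log(1+6t^2+t^4)}{t}\approx2.083,\qquad \gamma=\max_{t>0}\frac{2\log(1+t^2)}{t}\approx1.609. \tag{2}$$

Thus $e^\beta\approx8.03$ and $e^\gamma\approx5.00$. Table 1 lists the results in terms of

$$L=R\log(e+d/R)+\log(2/\delta). \tag{3}$$

The first two rows determine the worst-case sample complexity of the RK map in all four parameters. The remaining rows show that changing the real sampling scheme cannot improve its exponent, and that matrix-valued randomness gives the best possible exponent.

| Feature map | Number of features | Further conditions | Result |
|---|---|---|---|
| RK | $O(e^{\beta R}L/\varepsilon^2)$ | none | Theorem 1 |
| RK | $\Omega(e^{\beta R}L/\varepsilon^2)$ | $d\ge4R$; $\varepsilon,\delta$ below absolute constants | Theorem 2 |
| RK with any real vectors and weights | $\Omega(\min\{e^{\beta R}/\varepsilon^2,\ d/R\})$ | $R\ge2$, $\varepsilon\le1/2$ | Theorem 3 |
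| Matrix RK (proposed) | $O(e^{\gamma R}R^2L^2/\varepsilon^2)$ | none | Theorem 4 |
| Any map | $\Omega\big(e^{\gamma R}\log d/(\varepsilon^2\log(1/\varepsilon))\big)$ | $R\ge2$, $\varepsilon\le1/2$, $d\ge(8R/\varepsilon)^4$ | Theorem 5 |

Table 1: Bounds for $R\ge1$ and $\varepsilon\le1$. Upper bounds hold for every itemset kernel. Lower bounds are for the all-subsets kernel.

All proofs are in the appendix. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Background and Related Work

### 2.1 The Itemset Kernel and the RK Feature Map

For $V\subseteq[d]$, write $x^V=\prod_{j\in V}x_j$. The itemset kernel of a family $\mathcal S\subseteq2^{[d]}$ is

$$K_{\mathcal S}(x,y)=\sum_{V\in\mathcal S}x^Vy^V=\langle\phi_{\mathcal S}(x),\phi_{\mathcal S}(y)\rangle,\qquad\phi_{\mathcal S}(x)=(x^V)_{V\in\mathcal S}.$$

The family $\binom{[d]}m$ gives the $m$-order ANOVA kernel. The family $2^{[d]}$ gives the all-subsets kernel $K_{\rm all}(x,y)=\prod_j(1+x_jy_j)$.

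The RK map draws independent uniform vectors $\omega_1,\dots,\omega_D\in\{\pm1\}^d$ and outputs

$$Z_{\rm RK}(x)=D^{-1/2}\big(K_{\mathcal S}(x,\omega_1),\dots,K_{\mathcal S}(x,\omega_D)\big)^\top .$$

It is unbiased because the monomials $\omega^V$ are orthonormal. For any map $Z$ under discussion, we put $\mathcal B_R=\{x\in\mathbb R^d:\|x\|_1\le R\}$ and

$$\mathcal E(x,y)=\langle Z(x),Z(y)\rangle-K_{\mathcal S}(x,y),\qquad \|\mathcal E\|_R=\sup_{x,y\in\mathcal B_R}|\mathcal E(x,y)|.$$

### 2.2 Uniform Error Bounds

The bound (1) follows the covering argument of Kar and Karnick (2012) for dot product kernels. Later work extended itemset features to multisets and made them sparse (Atarashi, Oyama, and Kurihara 2021). We know of no earlier lower bound on the number of features needed in (1). For random Fourier features, sharper uniform bounds were obtained by Sriperumbudur and Szabó (2015).

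We replace covering by unbiased random rounding. The use of random sparse approximants to obtain a $\log d$ dependence on the $L^1$ ball is Maurey's empirical method (Pisier 1981). The additional difficulty here is that a constant relative loss in the radius changes the exponent. Our rounding lemma loses only a constant factor in the leading term.

### 2.3 Sketches for Polynomial Kernels and Tensors

Wacker, Kanagawa, and Filippone (2024) give variance formulas and fixed-pair error bounds for real and complex polynomial sketches. Recursive sketches (Ahle et al. 2020) and tensor train sketches (Rakhshan and Rabusseau 2020; Cazeaux, Dupuy, and Figueroa Justiniano 2026) avoid variance that is exponential in the tensor order.

The all-subsets feature vector is a product tensor of order $d$. The recursive and tensor train sketches therefore already give a fixed-pair error proportional to $\|\phi(x)\|_2\|\phi(y)\|_2$, which is the scale behind $\gamma$. Their guarantees, however, require a sketch dimension or internal rank at least linear in $d$. The map of Section 4 is a structured sketch of tensor train type whose guarantee is uniform and whose dimension is polylogarithmic in $d$.

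## 3 Sharp Error Bounds for the RK Feature Map

We begin with the replacement for (1).

**Theorem 1.** *Let $R\ge1$, $\delta\in(0,1)$, and $\mathcal S\subseteq2^{[d]}$. With probability at least $1-\delta$, the RK map satisfies*

$$\|\mathcal E\|_R\le C\left(e^{\beta R/2}\sqrt{\frac LD}+Re^{2R}\frac LD\right). \tag{4}$$

*In particular, for $\varepsilon\in(0,1]$, any $D\ge Ce^{\beta R}L/\varepsilon^2$ gives $\|\mathcal E\|_R\le\varepsilon$ with this probability.*

The algorithm is unchanged, but the exponent falls from $4$ to $\beta$ and the dependence on $d$ becomes logarithmic. Radii below $1$ are covered by taking $R=1$. For the ANOVA kernel, homogeneity gives a further bound.

**Corollary 1.** *Let $\mathcal S=\binom{[d]}m$ with $1\le m\le d$, and let $R,\varepsilon>0$ and $\delta\in(0,1)$. The RK map has $\|\mathcal E\|_R\le\varepsilon$ with probability at least $1-\delta$ if*

$$D\ge C\left(\frac{(1.42R/m)^{4m}}{\varepsilon^2}+\frac{(3.6R/m)^{2m}}{\varepsilon}\right)\big(m\log(e+d/m)+\log(2/\delta)\big).$$

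For comparison, Lemma 3 of Atarashi, Maji, and Oyama (2019) uses order $R^{4m}\varepsilon^{-2}\log(2/\delta)$ features for a single pair of points.

We next show that the number of features in Theorem 1 cannot be reduced.

**Theorem 2.** *There are absolute constants $\varepsilon_0,\delta_0,c>0$ with the following property. Let $R\ge1$, $d\ge4R$, $0<\varepsilon\le\varepsilon_0$, and $0<\delta\le\delta_0$. If the RK map for $K_{\rm all}$ satisfies $\|\mathcal E\|_R\le\varepsilon$ with probability at least $1-\delta$, then $D\ge c\,e^{\beta R}L/\varepsilon^2$.*

One may hope to do better by choosing the vectors $\omega_s$ differently. Atarashi, Maji, and Oyama showed that Rademacher entries have minimax variance among i.i.d. entries of mean zero and variance one. That leaves open dependent vectors, such as signed circulant ones, as well as importance sampling and deterministic quadrature. The next theorem covers all of these.

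**Theorem 3.** *Let $R\ge2$ and $0<\varepsilon\le1/2$. Suppose that $\omega_1,\dots,\omega_D\in\mathbb R^d$ and $\lambda_1,\dots,\lambda_D\in\mathbb R$ satisfy*

$$\Big|\sum_{s=1}^D\lambda_sK_{\rm all}(x,\omega_s)K_{\rm all}(y,\omega_s)-K_{\rm all}(x,y)\Big|\le\varepsilon\quad\text{for all }x,y\in\mathcal B_R .$$

*Then*

$$D\ge\min\left\{\frac{e^{\beta R}}{320\,\varepsilon^2},\ \frac d{12R}\right\}.$$

In high dimension, a smaller exponent therefore requires features of a different form.

## 4 Matrix RK Feature Map

We assign an orthogonal matrix to each input coordinate and multiply these matrices along each itemset. Algorithm 1 defines the resulting *matrix random kernel (MRK) map*. Here $D$ is a power of two, and $F$ is the orthogonal Walsh–Hadamard matrix, with entries $\pm D^{-1/2}$.

---

**Algorithm 1** Matrix Random Kernel Feature Map

**Input:** $x\in\mathbb R^d$, $\mathcal S\subseteq2^{[d]}$

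1. Fix a unit vector $z_0\in\mathbb R^D$. Draw independent uniform $a_j,b_j\in\{\pm1\}^D$ for $j\in[d]$, once for all inputs.
2. Put $U_j=\operatorname{diag}(a_j)\,F\operatorname{diag}(b_j)$.
3. For $V=\{j_1<\dots<j_k\}$, let $U_V=U_{j_k}\cdots U_{j_1}$, with $U_\emptyset$ the identity.

**Output:** $Z_{\mathcal S}(x)=\sum_{V\in\mathcal S}x^VU_Vz_0$

---

If $F$ is omitted and $z_0=D^{-1/2}(1,\dots,1)^\top$, the matrices commute and we recover the RK map. Reducing variance by making random signs noncommutative is an idea from permanent estimation (Chien, Rasmussen, and Sinclair 2003). Randomized Hadamard transforms for dimension reduction are due to Ailon and Chazelle (2009).

**Theorem 4.** *Let $R\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $\mathcal S\subseteq2^{[d]}$. The MRK map is unbiased for $K_{\mathcal S}$. If $D$ is a power of two with*

$$D\ge C\,e^{\gamma R}R^2L^2/\varepsilon^2,$$

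*then $\|\mathcal E\|_R\le\varepsilon$ with probability at least $1-\delta$.*

Relative to the number of features that the RK map needs by Theorem 2, this is a saving of order $e^{(\beta-\gamma)R}/(R^2L)$. The saving is exponential in $R$ when $L$ is polynomial in $R$. For fixed $R$ and $d\to\infty$, Theorem 1 gives the better bound.

The sum in Algorithm 1 need not be expanded. For $\mathcal S\subseteq2^{[j]}$, let $\mathcal S_0=\{V\in\mathcal S:j\notin V\}$ and $\mathcal S_1=\{V\setminus\{j\}:j\in V\in\mathcal S\}$. Then

$$Z_{\mathcal S}(x)=Z_{\mathcal S_0}(x)+x_jU_jZ_{\mathcal S_1}(x). \tag{5}$$

For the all-subsets kernel, this is the update $z\leftarrow z+x_jU_jz$ over the nonzero coordinates of $x$. It takes $O(\|x\|_0D\log D)$ time. For the $m$-order ANOVA kernel, one keeps a vector for each order, which takes $O(m\|x\|_0D\log D)$ time. In both cases the cost per feature is within a factor $O(\log D)$ of that of the RK map. The random signs occupy $2dD$ bits.

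## 5 Relationship to Arbitrary Feature Maps

If running time is ignored, the polynomial factors in Theorem 4 can be reduced by projecting the explicit feature vector.

**Proposition 1.** *Let $R,\varepsilon,\delta,\mathcal S$ be as in Theorem 4. Let $Z(x)=D^{-1/2}\Pi\phi_{\mathcal S}(x)$, where $\Pi$ is a $D\times|\mathcal S|$ standard Gaussian matrix. If $D\ge Ce^{\gamma R}L/\varepsilon^2$, then $\|\mathcal E\|_R\le\varepsilon$ with probability at least $1-\delta$.*

The exponent cannot be reduced, even if the two arguments use different maps.

**Theorem 5.** *Let $R\ge2$, $0<\varepsilon\le1/2$, and $d\ge(8R/\varepsilon)^4$. Suppose that $\Phi,\Phi':\mathcal B_R\to\mathbb R^D$ satisfy $|\langle\Phi(x),\Phi'(y)\rangle-K_{\rm all}(x,y)|\le\varepsilon$ for all $x,y\in\mathcal B_R$. Then*

$$D\ge c\,\frac{e^{\gamma R}\log d}{\varepsilon^2\log(1/\varepsilon)}.$$

In this range, Proposition 1 and Theorem 5 determine the smallest possible dimension up to a factor $O(R\log(1/\varepsilon))$.

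## 6 Conclusion

We determined the worst-case number of RK features needed on the $L^1$ ball up to an absolute constant, for $R\ge1$, $d\ge4R$, and small $\varepsilon,\delta$. In high dimension, the exponent $\beta$ persists under every choice of real vectors and weights. The MRK map attains the smaller exponent $\gamma$, which is optimal among all feature maps. We have not determined the optimal polynomial factors for the MRK map, nor sharp bounds for individual families other than $2^{[d]}$. The absolute constants are not optimized, and we report no experiments.

## Appendix: Proofs

### A.1 A Rounding Lemma

Define

$$g_2(t)=(1+t^2)^{1/2},\qquad g_4(t)=(1+6t^2+t^4)^{1/4},\qquad g_\infty(t)=1+|t|,$$

and $G_q(x)=\prod_jg_q(x_j)$. The number $g_q(t)$ is the $L^q$ norm of $1+tr$ for a random sign $r$. Hence $g_q$ is $1$-Lipschitz and at least $1$. For $q\in\{2,4\}$, put $\alpha_q=\max_{t>0}t^{-1}\log g_q(t)$, so that $\beta=4\alpha_4$ and $\gamma=4\alpha_2$.

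**Lemma 1.** *For $q\in\{2,4\}$, the maximum defining $\alpha_q$ is attained at a unique point $\tau_q$, with $\tau_4\in(0.9,1)$ and $\tau_2\in(1.9,2)$. Let*

$$\psi(t)=\alpha_q|t|-\log g_q(t),\qquad\rho(t)=\operatorname{dist}(t,\{-\tau_q,0,\tau_q\}).$$

*There is a constant $C_1$ such that $|t|\le C_1\psi(t)$ for $|t|\le\tau_q/2$, and $\min\{\rho(t),\rho(t)^2\}\le C_1\psi(t)$ for $|t|>\tau_q/2$.*

*Proof.* Let $f=\log g_q$. The sign of $f''(t)$ is that of $1-t^2$ for $q=2$, and that of $12-60t^2-12t^4-4t^6$ for $q=4$. In each case it changes exactly once on $(0,\infty)$, from positive to negative.

The function $k(t)=tf'(t)-f(t)$ satisfies $k(0)=0$, $k'=tf''$, and $k(t)\to-\infty$. It thus has a unique positive zero $\tau_q$, and $f''(\tau_q)<0$. Since $(f/t)'=k/t^2$, this zero is the unique maximizer. Evaluating $k$ at the stated endpoints locates it.

On $[0,\infty)$, the function $\psi\ge0$ vanishes only at $0$ and $\tau_q$. Also $\psi''(\tau_q)>0$, and $\psi(t)/t\to\alpha_q$ both as $t\to0^+$ and as $t\to\infty$. The inequalities follow by compactness and evenness. ∎

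Put $\Lambda=\log(e+d/R)$ and $H=R\Lambda$, so that $L=H+\log(2/\delta)$.

**Lemma 2.** *Let $q\in\{2,4\}$ and $R\ge1$. There are a countable set $\Gamma\subset\mathbb R^d$ and a function $w:\Gamma\to[7,\infty)$ with*

$$\sum_{u\in\Gamma}e^{-Hw(u)}\le1,\qquad\|u\|_1\le2Rw(u), \tag{6}$$

*such that the following holds. For every $x\in\mathcal B_R$, there is a finitely supported random $u\in\Gamma$ with independent coordinates and $\mathbb Eu=x$ for which*

$$\mathbb E\,G_q(u)w(u)^k\le Ce^{\alpha_qR},\qquad\mathbb E\,G_\infty(u)w(u)^k\le CR^{k/2}e^R\qquad(k=1,\dots,6). \tag{7}$$

The idea is that $G_q(x)$ is close to its maximum only when the coordinates of $x$ are close to $0$ or $\pm\tau_q$. Such points are cheap to describe. For other points, the decrease in $G_q$ pays for a longer description.

*Proof.* Write $\tau=\tau_q$. The second derivative of $g_q$ is bounded on $\mathbb R$, since it is continuous and $g_q''(t)=|t|^{-3}g_q''(1/t)$. Let $C_2$ be a bound for $|g_q''|$. Choose $h=\tau/\lceil C_3\sqrt R\rceil$, with the absolute constant $C_3$ so large that $h\le R^{-1/2}$ and $C_1C_2h\le1/2$. Then $1/h\le C\sqrt R$, and $0,\pm\tau\in h\mathbb Z$. Set

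$$\Gamma=(h\mathbb Z)^d,\qquad\chi(t)=\mathbf 1[t\ne0]+\frac{\rho(t)}h,\qquad w(u)=7+\frac1R\sum_j\chi(u_j).$$

*Step 1: the weights.* Since $\Lambda\ge1$,

$$\sum_{t\in h\mathbb Z}e^{-\Lambda\chi(t)}\le1+3e^{-\Lambda}\sum_{i\in\mathbb Z}e^{-|i|}\le1+\frac{7R}d .$$

Therefore $\sum_ue^{-Hw(u)}\le e^{-7H+7R}\le1$. Also $|t|\le\tau\mathbf 1[t\ne0]+\rho(t)\le2\chi(t)$. This proves (6).

*Step 2: the rounding.* Round each $x_j$ independently to an endpoint of its grid interval so that $\mathbb Eu_j=x_j$. Then $\mathbb E|u_j|=|x_j|$ and $\operatorname{Var}u_j\le\min\{h^2,h|x_j|\}$. In particular,

$$\mathbb EG_\infty(u)=G_\infty(x)\le e^R. \tag{8}$$

Let $\Psi=\sum_j\psi(x_j)$ and $J=\{j:|x_j|>\tau/2\}$. Then $G_q(x)\le e^{\alpha_qR-\Psi}$. Lemma 1 and the Cauchy–Schwarz inequality give

$$|J|\le\frac{2R}\tau,\qquad\sum_{j\notin J}|x_j|\le C_1\Psi,\qquad\sum_{j\in J}\rho(x_j)\le C_1\Psi+\sqrt{C_1|J|\Psi}. \tag{9}$$

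By Taylor's theorem and $g_q\ge1$, we have $\mathbb Eg_q(u_j)\le g_q(x_j)\exp(C_2\operatorname{Var}u_j)$. Moreover,

$$C_2\sum_j\operatorname{Var}u_j\le C_1C_2h\Psi+C_2h^2|J|\le\Psi/2+C.$$

It follows that

$$\mathbb EG_q(u)\le Ce^{\alpha_qR-\Psi/2}. \tag{10}$$

*Step 3: the mean weight.* Let $\mu=\sum_j\mathbb E\chi(u_j)$. For every $j$, we have both $\mathbb E\chi(u_j)\le2|x_j|/h$ and $\chi(u_j)\le2+\rho(x_j)/h$. Using the first bound for all $j$ gives the first estimate below. Using it off $J$, and the second bound on $J$, gives the second estimate by (9):

$$\mu\le CR^{3/2},\qquad\mu\le CR(1+\Psi). \tag{11}$$

*Step 4: change of measure.* Let $q'\in\{q,\infty\}$, and reweight the law of $u$ by $G_{q'}(u)/\mathbb EG_{q'}(u)$. The coordinates remain independent. Each marginal has density at most $1+h\le2$ with respect to its old law.

The possible values of $\chi(u_j)$ differ by at most $2$. Under the new law, $\sum_j\chi(u_j)$ is thus a constant not exceeding $\mu$, plus a sum $X$ of independent $[0,2]$-valued variables with $\mathbb EX\le2\mu$. Such a sum satisfies $\mathbb Ee^X\le e^{C\mu}$, and hence $\mathbb EX^k\le C(1+\mu)^k$ for $k\le6$. Returning to the original law,

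$$\mathbb E\,G_{q'}(u)w(u)^k\le C(1+\mu/R)^k\,\mathbb EG_{q'}(u).$$

Now (7) follows from (8), (10), (11), and the boundedness of $(1+\Psi)^6e^{-\Psi/2}$. ∎

All three upper bounds use Lemma 2 in the same way. For $u,v\in\Gamma$, set $p_{uv}=\log(2/\delta)+Hw(u)+Hw(v)$. Then

$$2\le p_{uv}\le L\,w(u)w(v),\qquad\sum_{u,v\in\Gamma}2e^{-p_{uv}}\le\delta. \tag{12}$$

For every realization of each of the three maps, $\mathcal E(x,y)$ is affine in each of its $2d$ scalar arguments. If $u,v$ are independent roundings of $x,y\in\mathcal B_R$, then

$$|\mathcal E(x,y)|=|\mathbb E_{u,v}\,\mathcal E(u,v)|\le\mathbb E_{u,v}|\mathcal E(u,v)|. \tag{13}$$

### A.2 Proof of Theorem 1 and Corollary 1

For any $u\in\mathbb R^d$ and a uniform sign vector $\omega$, we have $|K_{\mathcal S}(u,\omega)|\le G_\infty(u)$. In the expansion of $\mathbb EK_{\mathcal S}(u,\omega)^4$, each expectation $\mathbb E\,\omega^{V_1}\omega^{V_2}\omega^{V_3}\omega^{V_4}$ is $0$ or $1$. Replacing $u_j$ by $|u_j|$ and enlarging $\mathcal S$ to $2^{[d]}$ therefore shows that

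$$\mathbb EK_{\mathcal S}(u,\omega)^4\le G_4(u)^4 .$$

So $K_{\mathcal S}(u,\omega)K_{\mathcal S}(v,\omega)$ has second moment at most $G_4(u)^2G_4(v)^2$. By Bernstein's inequality, with probability at least $1-2e^{-p}$,

$$|\mathcal E(u,v)|\le G_4(u)G_4(v)\sqrt{2p/D}+2G_\infty(u)G_\infty(v)\,p/D .$$

Apply Lemma 2 with $q=4$. By (12), with probability at least $1-\delta$ this inequality holds for all $u,v\in\Gamma$ with $p=p_{uv}$. On that event, (13) and (7) with $k=1$ give (4). Since $\beta\ge\log8>2$, we have $Re^{2R}\le Ce^{\beta R}$, and the stated value of $D$ suffices.

For the corollary, let $R'=4m/\beta\in[m,2m]$. The error is homogeneous of degree $m$ in each argument, so $\|\mathcal E\|_R=(R/R')^{2m}\|\mathcal E\|_{R'}$. Apply (4) at radius $R'$. The two coefficients become

$$\Big(\frac{e\beta R}{4m}\Big)^{2m}\le\Big(\frac{1.42R}m\Big)^{2m},\qquad R'\Big(\frac{\beta e^{4/\beta}R}{4m}\Big)^{2m}\le C\Big(\frac{3.6R}m\Big)^{2m},$$

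where we used $\beta e^{4/\beta}/4<3.56$. Finally, $R'\log(e+d/R')\le2m\log(e+d/m)$. ∎

### A.3 Proof of Theorem 2

We use two published results. In both, $r_s$ are independent random signs.

**(F1)** Suppose that $t_1,\dots,t_N$ have pairwise Euclidean distances at least $a$, and that $\|t_i\|_\infty\le b$ for all $i$. Then

$$\mathbb E\max_i\sum_sr_st_{i,s}\ge c\min\{a\sqrt{\log N},\,a^2/b\}.$$

This is Talagrand's Sudakov minoration; see Bednorz and Latała (2014, Theorem 2.7).

**(F2)** Let $X_s$ be independent centered random vectors in a finite-dimensional normed space, with $\|X_s\|\le M$. Put $Y=\|\sum_sX_s\|$. Then

$$\mathbb E\Big\|\sum_sr_sX_s\Big\|\le2\,\mathbb EY,\qquad(\mathbb EY^2)^{1/2}\le C(\mathbb EY+M).$$

These are the symmetrization and Hoffmann-Jørgensen inequalities (Ledoux and Talagrand 1991, Chapter 6).

In this subsection and the next, let

$$\tau=\tau_4,\quad n=\lfloor R/\tau\rfloor,\quad P=(1+\tau^2)^2+4\tau^2=e^{\beta\tau},\quad\theta=\frac{(1+\tau^2)^2}P,\quad\sigma^2=P^n .$$

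Since $\tau\in(0.9,1)$, we have $6<P<8$, $0.5\le\theta\le0.51$, and $\sigma^2\ge e^{\beta R}/8$.

For $A\in\binom{[d]}n$, let $x_A=\tau\mathbf 1_A\in\mathcal B_R$ and

$$f_A(\omega)=\prod_{j\in A}(1+\tau\omega_j)^2-(1+\tau^2)^n .$$

Then $\mathcal E(x_A,x_A)=D^{-1}\sum_sf_A(\omega_s)$ and $\mathbb Ef_A=0$. For $A\ne A'$, independence of the coordinates gives

$$\mathbb Ef_A^2=\sigma^2(1-\theta^n)\in[\sigma^2/3,\sigma^2],\qquad\mathbb E(f_A-f_{A'})^2=2\sigma^2(1-\theta^{|A\setminus A'|})\ge\sigma^2/2. \tag{14}$$

Also $|f_A|\le M:=(1+\tau)^{2n}$. From $(1+\tau)^4\le2P$ and $2^n\le\sigma^2$, we get

$$M^2\le2^n\sigma^2\le\sigma^4. \tag{15}$$

Assume the hypothesis of the theorem, with $\varepsilon_0,\delta_0\le1/2$ to be chosen.

*Step 1: $D\ge2^n$.* Take a realization with $\|\mathcal E\|_R\le1$. Let $t=R/d\le1/4$ and $x=t\omega_1\in\mathcal B_R$. Then

$$\|Z_{\rm RK}(x)\|_2^2\ge\frac{(1+t)^{2d}}D\ge\frac{e^{7R/4}}D,\qquad K_{\rm all}(x,x)\le e^{R/4}.$$

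Hence $D\ge e^{3R/2}/2\ge e^{0.8R}\ge2^n$.

*Step 2: a single test point.* Fix $A$, and let $T_\ell=\sum_{s\le\ell}f_A(\omega_s)$ with $\ell\ge2^n$. By (14) and (15),

$$\mathbb ET_\ell^2\ge\ell\sigma^2/3,\qquad\mathbb ET_\ell^4\le\ell M^2\sigma^2+3\ell^2\sigma^4\le4\ell^2\sigma^4 .$$

Hölder's inequality gives the first bound below. The positive part of $T_\ell$ has mean $\mathbb E|T_\ell|/2$, so the Paley–Zygmund inequality gives the second:

$$\mathbb E|T_\ell|\ge c\,\sigma\sqrt\ell,\qquad\Pr\big(T_\ell>c_1\sigma\sqrt\ell\big)\ge c_2. \tag{16}$$

Here $c_1,c_2\in(0,1)$ are absolute constants.

*Step 3: the confidence term.* Let $B=\lfloor c_1^2\sigma^2/(2\varepsilon^2)\rfloor$. For small $\varepsilon_0$, we have $B\ge\sigma^2\ge2^n$. By Step 1, the samples can be split into $k=\max\{1,\lfloor D/B\rfloor\}$ blocks with lengths in $[2^n,2B]$.

By (16), the average of $f_A$ on each block exceeds $\varepsilon$ with probability at least $c_2$. The blocks are independent, so $\delta\ge c_2^k$. If $\delta_0<c_2$, this forces $k\ge2$, and thus

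$$D\ge kB\ge c\,\sigma^2\varepsilon^{-2}\log(2/\delta). \tag{17}$$

*Step 4: the dimension term.* Let $N=\binom dn$. Since $n\ge R/2$ and $d/n\ge0.9\,d/R\ge3.6$, we have $\log N\ge n\log(d/n)\ge cH$. Define

$$Y_\ell=\max_A\Big|\sum_{s\le\ell}f_A(\omega_s)\Big|,\qquad D_0=\lceil c_3\sigma^2\varepsilon^{-2}\log N\rceil,$$

where $c_3$ is chosen below and $\varepsilon_0^2\le c_3/32$. Suppose for contradiction that $D\le D_0$.

For $A\ne A'$, the variable $(f_A-f_{A'})^2$ lies in $[0,M^2]$. By (14), (15), and the multiplicative Chernoff bound,

$$\Pr\Big(\sum_{s\le D_0}(f_A-f_{A'})(\omega_s)^2<D_0\sigma^2/4\Big)\le e^{-D_0/(16\sigma^2)}\le N^{-2}.$$

With probability at least $1/2$, the $N$ vectors $(f_A(\omega_s))_{s\le D_0}$ are therefore pairwise at distance at least $\sigma\sqrt{D_0}/2$. Apply (F1) on this event with $b=\sigma^2\ge M$, and then the first part of (F2). This gives

$$\frac{\mathbb EY_{D_0}}{D_0}\ge c\min\Big\{\sigma\sqrt{\frac{\log N}{D_0}},\,1\Big\}\ge\frac{c\,\varepsilon}{\sqrt{2c_3}},$$

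with $c$ independent of $c_3$.

An average of $D_0$ samples is the mean of the averages over all subsets of size $D$. By Jensen's inequality, $\mathbb EY_D/D\ge\mathbb EY_{D_0}/D_0$. We fix $c_3$ so small that this implies $\mathbb EY_D>2\varepsilon D$.

Step 1, (15), and (16) give $\mathbb EY_D\ge c\sigma\sqrt D\ge cM$. By (F2), $\mathbb EY_D^2\le C(\mathbb EY_D)^2$. The Paley–Zygmund inequality now yields

$$\Pr(\|\mathcal E\|_R>\varepsilon)\ge\Pr(Y_D\ge\mathbb EY_D/2)\ge c_4$$

for an absolute $c_4>0$. This is a contradiction if $\delta_0<c_4$. Hence $D>D_0\ge c\sigma^2H/\varepsilon^2$. Together with (17), this proves the theorem. ∎

### A.4 Proof of Theorem 3

We use the inequality behind the Welch (1974) bound: every real square matrix $Q$ satisfies

$$(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\,\|Q\|_F^2. \tag{18}$$

Here $n\ge2$. If $d<10Dn$, then $D>d/(12R)$ and we are done. So assume $d\ge10Dn$.

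Let $\hat K$ denote the approximating kernel, and write $[f]=\sum_s\lambda_sf(\omega_s)$. For disjoint $I,W\subseteq[d]$, put

$$\pi_I(\omega)=\prod_{j\in I}(1+\tau^2\omega_j^2),\qquad\nu(I,W)=[\pi_I\,\omega^W].$$

*Step 1: an upper bound on $\nu$.* Let $|A|=n$. Take $x_j=\tau r_j$ on $A$, for signs $r_j$, and $x_j=0$ elsewhere. Then

$$\hat K(x,x)=\sum_{W\subseteq A}r^W(2\tau)^{|W|}\nu(A\setminus W,W),$$

whereas $K_{\rm all}(x,x)$ does not depend on $r$. Parseval's identity gives

$$\sum_{\emptyset\ne W\subseteq A}(4\tau^2)^{|W|}\,\nu(A\setminus W,W)^2\le\varepsilon^2. \tag{19}$$

*Step 2: a lower bound on $\nu$.* Fix an integer $1\le k\le n/2$, and let $N=18D$ and $z=(1+\tau^2)^{n-2k}\ge1$. Choose pairwise disjoint sets $I,V_1,\dots,V_N$ uniformly at random, with $|I|=n-2k$ and $|V_a|=k$. This is possible because $d\ge10Dn$. The $N\times N$ matrix

$$Q_{ab}=[\pi_I\,\omega^{V_a}\omega^{V_b}]$$

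has rank at most $D$. Its off-diagonal entries are $\nu(I,V_a\cup V_b)$.

To estimate $Q_{aa}$, take independent uniform sign vectors $r,r',r''$. Set $x_j=y_j=\tau r_j$ on $I$, set $x_j=r'_j$ and $y_j=r''_j$ on $V_a$, and set all other coordinates to zero. Both points lie in $\mathcal B_R$, because $\tau(n-2k)+k\le\tau n$. Direct expansion gives

$$\mathbb E\big((r')^{V_a}(r'')^{V_a}\hat K(x,y)\big)=Q_{aa},\qquad\mathbb E\big((r')^{V_a}(r'')^{V_a}K_{\rm all}(x,y)\big)=z .$$

So $|Q_{aa}-z|\le\varepsilon\le z/2$. By (18),

$$\sum_{a\ne b}Q_{ab}^2\ge\frac{N^2z^2}{4D}-\frac{9Nz^2}4=\frac{N^2z^2}{8D}.$$

Averaging over the sets shows that $\mathbb E\,\nu(I,W)^2\ge z^2/(8D)$ for a uniform disjoint pair $(I,W)$ of sizes $(n-2k,2k)$.

*Step 3: comparison.* Average (19) over a uniform $A$, and keep the terms with $|W|$ even. With $X\sim\operatorname{Bin}(n,1-\theta)$, we obtain

$$\varepsilon^2\ge\frac1{8D}\sum_{1\le k\le n/2}\binom n{2k}(4\tau^2)^{2k}(1+\tau^2)^{2(n-2k)}=\frac{\sigma^2}{8D}\Pr(X\text{ is even and positive}).$$

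The probability equals $\tfrac12(1+(2\theta-1)^n)-\theta^n\ge1/5$. Therefore $D\ge\sigma^2/(40\varepsilon^2)\ge e^{\beta R}/(320\varepsilon^2)$. ∎

### A.5 Proof of Theorem 4 and Proposition 1

For $\mathcal S\subseteq2^{[j]}$, equation (5) and the orthogonality of $U_j$ give

$$\begin{aligned}\langle Z_{\mathcal S}(x),Z_{\mathcal S}(y)\rangle={}&\langle Z_{\mathcal S_0}(x),Z_{\mathcal S_0}(y)\rangle+x_jy_j\langle Z_{\mathcal S_1}(x),Z_{\mathcal S_1}(y)\rangle\\&+x_j\langle U_jZ_{\mathcal S_1}(x),Z_{\mathcal S_0}(y)\rangle+y_j\langle Z_{\mathcal S_0}(x),U_jZ_{\mathcal S_1}(y)\rangle.\end{aligned} \tag{20}$$

The matrix $U_j$ has mean zero and is independent of $Z_{\mathcal S_0}$ and $Z_{\mathcal S_1}$. Since $K_{\mathcal S}=K_{\mathcal S_0}+x_jy_jK_{\mathcal S_1}$, unbiasedness follows by induction on $j$. For $j=0$, the map is exact.

*Step 1: moments at a fixed pair.* Let $p\ge2$ and $\eta=p/\sqrt D$. For fixed $z,z'\in\mathbb R^D$, the variable $\langle z',U_jz\rangle$ is a polynomial of degree two in independent signs. Its $L^2$ norm is $\|z\|_2\|z'\|_2/\sqrt D$. By Bonami's inequality, the $L^p$ norm of such a polynomial is at most $p-1$ times its $L^2$ norm (O'Donnell 2014, Chapter 9). Thus

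$$\|\langle z',U_jz\rangle\|_{L^p}\le\eta\|z\|_2\|z'\|_2. \tag{21}$$

Fix $x,y\in\mathbb R^d$. Let $A_j(x)$ be the largest $L^{2p}$ norm of $\|Z_{\mathcal S}(x)\|_2$ over all $\mathcal S\subseteq2^{[j]}$. Let $E_j$ be the largest $L^p$ norm of $\mathcal E(x,y)$ over the same families. Then $A_0=1$ and $E_0=0$.

Apply the triangle inequality to (20). Bound its last two terms by using (21) conditionally and then the Cauchy–Schwarz inequality. This gives

$$\begin{aligned}A_j(x)^2&\le(1+x_j^2+2\eta|x_j|)\,A_{j-1}(x)^2,\\E_j&\le(1+|x_jy_j|)E_{j-1}+\eta(|x_j|+|y_j|)\,A_{j-1}(x)A_{j-1}(y).\end{aligned}$$

The first recursion implies $A_j(x)\le\prod_{i\le j}g_2(x_i)e^{\eta|x_i|}$. Since $1+|x_jy_j|\le g_2(x_j)g_2(y_j)$, the second implies

$$E_d\le\zeta e^\zeta\,G_2(x)G_2(y),\qquad\zeta:=\eta(\|x\|_1+\|y\|_1).$$

If $\zeta\le1$, apply Markov's inequality to the $p$-th moment. If $\zeta>1$, use the deterministic bound $|\mathcal E(x,y)|\le2G_\infty(x)G_\infty(y)$, which follows from $\|Z_{\mathcal S}(x)\|_2\le G_\infty(x)$. In either case, with probability at least $1-e^{-p}$,

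$$|\mathcal E(x,y)|\le e^2\zeta\,G_2(x)G_2(y)+2\zeta^3G_\infty(x)G_\infty(y). \tag{22}$$

*Step 2: uniformity.* Apply Lemma 2 with $q=2$. With probability at least $1-\delta$, (22) holds at all $u,v\in\Gamma$ with $p=p_{uv}$. By (6), (12), and $w\ge7$, the corresponding value of $\zeta$ is at most $\zeta_0w(u)^2w(v)^2$, where $\zeta_0=RL/\sqrt D$. Now (13) and (7), with $k=2$ and $k=6$, give

$$\|\mathcal E\|_R\le C\big(\zeta_0e^{\gamma R/2}+\zeta_0^3R^6e^{2R}\big).$$

The assumption on $D$ says that $\zeta_0\le c\,\varepsilon e^{-\gamma R/2}$, with $c$ as small as we wish. Since $3\gamma/2>2$, the quantity $R^6e^{(2-3\gamma/2)R}$ is bounded. Hence $\|\mathcal E\|_R\le\varepsilon$, which proves Theorem 4.

For Proposition 1, note that $\|\phi_{\mathcal S}(u)\|_2\le G_2(u)$. The error $\mathcal E(u,v)$ is an average of $D$ independent centered products of two jointly Gaussian variables. By Bernstein's inequality for subexponential variables, with probability at least $1-2e^{-p}$,

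$$|\mathcal E(u,v)|\le CG_2(u)G_2(v)\big(\sqrt{p/D}+p/D\big).$$

Then (12), (13), and (7) give $\|\mathcal E\|_R\le Ce^{\gamma R/2}(\sqrt{L/D}+L/D)$ with probability at least $1-\delta$. The claim follows. ∎

### A.6 Proof of Theorem 5

We adapt the entrywise power argument of Alon (2009). Let

$$\tau=\tau_2,\qquad n=\lfloor R/\tau\rfloor\ge1,\qquad b=\lfloor d/n\rfloor,\qquad\kappa=(1+\tau^2)^n .$$

Then $\kappa\ge\max\{4.6,\ e^{\gamma R/2}/5\}$. Choose $n$ disjoint blocks of $b$ coordinates. Let $\mathcal X\subset\mathcal B_R$ consist of the $b^n$ points that have one coordinate equal to $\tau$ in each block and are zero elsewhere.

For $x,y\in\mathcal X$, let $I(x,y)$ count the blocks in which they agree, so that $K_{\rm all}(x,y)=(1+\tau^2)^{I(x,y)}$. The matrix $Q_{xy}=\langle\Phi(x),\Phi'(y)\rangle-1$ has rank at most $D+1$ and satisfies

$$Q_{xx}\ge\kappa/2,\qquad|Q_{xy}|\le\varepsilon\ \text{ if }I(x,y)=0,\qquad|Q_{xy}|\le5^{I(x,y)}\ \text{ otherwise}.$$

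Let $k=\lfloor\log\sqrt d\,/\log(25/\varepsilon^2)\rfloor$. The assumption on $d$ gives $k\ge1$ and

$$(25/\varepsilon^2)^k\le\sqrt d\le\frac d{2R^2}\le\frac b{2n}.$$

For independent uniform $x,y\in\mathcal X$, we have $\Pr(I(x,y)=i)\le(n/b)^i$. Therefore

$$\mathbb E\,Q_{xy}^{2k}\le\varepsilon^{2k}+\sum_{i\ge1}(25^kn/b)^i\le2\varepsilon^{2k}.$$

The matrix with entries $Q_{xy}^k$ has rank at most $\binom{D+k}k$, the number of monomials of degree $k$ in $D+1$ variables. Applying (18) to it gives

$$\Big(\frac{e(D+k)}k\Big)^k\ge\binom{D+k}k\ge\frac{(\kappa/2)^{2k}}{2\varepsilon^{2k}}\ge\Big(\frac{\kappa^2}{8\varepsilon^2}\Big)^k .$$

Since $\kappa^2/(8e\varepsilon^2)\ge2$, we conclude that $D\ge k\kappa^2/(16e\varepsilon^2)$. Finally, $k\ge c\log d/\log(1/\varepsilon)$ and $\kappa^2\ge e^{\gamma R}/25$. ∎

## References

Ahle, T. D.; Kapralov, M.; Knudsen, J. B. T.; Pagh, R.; Velingker, A.; Woodruff, D. P.; and Zandieh, A. 2020. Oblivious sketching of high-degree polynomial kernels. In *SODA*.

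Ailon, N., and Chazelle, B. 2009. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing* 39(1).

Alon, N. 2009. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* 18.

Atarashi, K.; Maji, S.; and Oyama, S. 2019. Random feature maps for the itemset kernel. In *AAAI*.

Atarashi, K.; Oyama, S.; and Kurihara, M. 2021. Sparse random feature maps for the item-multiset kernel. *Neural Networks* 143.

Bednorz, W., and Latała, R. 2014. On the boundedness of Bernoulli processes. *Annals of Mathematics* 180(3). Theorem numbering as in arXiv:1305.4292.

Cazeaux, P.; Dupuy, M.-S.; and Figueroa Justiniano, R. 2026. Linear-scaling tensor train sketching. arXiv:2603.11009.

Chien, S.; Rasmussen, L.; and Sinclair, A. 2003. Clifford algebras and approximating the permanent. *Journal of Computer and System Sciences* 67(2).

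Kar, P., and Karnick, H. 2012. Random feature maps for dot product kernels. In *AISTATS*.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rahimi, A., and Recht, B. 2008. Random features for large-scale kernel machines. In *NIPS*.

Rakhshan, B. T., and Rabusseau, G. 2020. Tensorized random projections. In *AISTATS*.

Sriperumbudur, B. K., and Szabó, Z. 2015. Optimal rates for random Fourier features. In *NIPS*.

Wacker, J.; Kanagawa, M.; and Filippone, M. 2024. Improved random features for dot product kernels. *Journal of Machine Learning Research* 25.

Welch, L. R. 1974. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20(3).
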